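# Vector Monotonicity Identifies Policy Effects Beyond the Support of the Instruments

Claude

*Autonomous unpublished manuscript*

Last updated: January 2027

**Abstract.** Suppose each unit selects into a binary treatment through its own increasing index of several instruments. The index may be linear, CES, or drawn from any uniformly analytic family, and its joint distribution with potential outcomes is unrestricted. We show that the effect of a policy setting the instruments to $z$ is point identified whenever $z$ lies strictly between the ends of an increasing path in the interior of their support, however far $z$ is from the support itself. For convex supports, and for connected supports of two instruments, we determine the identified region exactly, up to its boundary. We also find the minimax rate of this extrapolation, and answer a question of Goff (2019) on whether a linear index identifies the shares of the compliance groups.

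**Contents**

- A Extrapolation under VM, with two nearly collinear instruments
- B Results about identification off the support
- C Compliance groups under a linear single index
- D Estimation off the support
- E Proofs

## A Extrapolation under VM, with two nearly collinear instruments

Consider two continuous instruments that move almost in lockstep, so that their support is the band $\{z\in[0,1]^2:|z_1-z_2|\le\varepsilon\}$. Assume vector monotonicity (VM; Goff 2024): raising an instrument never moves a unit out of treatment. A proposed policy would set $z^*=(0.7,0.3)$. What can be learned about take-up and outcomes under it?

Under the monotonicity assumption of Imbens and Angrist (1994), selection depends on an index common to all units (Vytlacil 2002). If that index is $\beta\cdot z$, one finds a point in the band with the same index as $z^*$ and reads off the answer, as in Heckman and Vytlacil (2005). But a common index makes everyone trade off the instruments at the same rate (Mogstad et al. 2021). VM avoids this restriction, at the cost of the scalar index (Goff 2019, Section D). By itself it yields only bounds. If the propensity score is $(z_1+z_2)/2$ on the band, take-up at $z^*$ can be anywhere from $0.3+\varepsilon/2$ to $0.7-\varepsilon/2$.

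Now let each unit have its own linear index:

$$D_i(z)=\mathbb 1(\beta_i\cdot z\ge U_i),\qquad \beta_i\ge0, \tag{1}$$

with no restriction on the distribution of $(\beta_i,U_i,Y_i(0),Y_i(1))$. That distribution is generally not identified, and the reduced form need not even be continuous. Nevertheless, take-up and the distribution of outcomes are point identified at every point of the open square, for every $\varepsilon>0$.

To see why, scale $\beta_i$ to sum to one and let $\iota$ be the vector of ones. Move the instruments from $0$ to $\iota$ along the path $t\iota+t(1-t)a$, where $|a_j|<1$. By VM, the same units enter treatment along every such path, and each does so exactly once. Unit $i$ switches at the time $T_i(a)$ that solves

$$T+T(1-T)\,\beta_i\cdot a=U_i .$$

For small $a$ the path stays in the band, so the usual LATE argument identifies the distribution of $(Y_i(d),T_i(a))$ among these units. Every moment of $T_i(a)$ is analytic in $a$, and is therefore identified for large $a$ too. Since $T_i(a)$ is bounded, its moments determine its distribution. The path with $a=(0.8,-0.8)$ passes through $z^*$.

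Earlier results on random coefficient selection reach counterfactuals by first identifying the distribution of the coefficients. This takes large support (Ichimura and Thompson 1998; Gautier and Hoderlein 2011), a logit shock (Fox et al. 2012), independence of slopes and intercepts (Allen and Rehbeck 2020), or quasi-analyticity restrictions on that distribution (Gaillac and Gautier 2021). We use none of these. Without an index model, Mogstad et al. (2024) and Kolesár et al. (2026) derive bounds on policy effects.

The geometry is borrowed from mathematical physics. Continuing a function from a thin tube by deforming a path with fixed ends is the idea of the timelike tube theorem (Borchers 1961; Araki 1963; Strohmaier and Witten 2023). Model (1) is close to Borchers's setting, with the positive orthant in place of the light cone. What is new here, to our knowledge, is that VM gives selection models this structure, along with the proof by switching times and the consequences for identification and estimation.

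## B Results about identification off the support

Let $B\subseteq\mathbb R^J$ be an open box, possibly unbounded, of conceivable instrument values. Let $\mathcal Z\subset B$ be the support of $Z_i$, and $\Omega$ its interior. We write $z\le z'$ componentwise, and $z<z'$ when every inequality is strict. An *increasing path* is a continuous path whose components are all nondecreasing.

**Assumption 1 (exclusion and independence).** *$D_i=D_i(Z_i)$, $Y_i=Y_i(D_i)$, $E|Y_i(d)|<\infty$, and $(Y_i(0),Y_i(1),D_i(\cdot))\perp Z_i$.*

**Assumption 2 (VM with unit-specific indices).** *$D_i(z)=\mathbb 1(v_i(z)\ge0)$, where $v_i$ is a random smooth function on $B$ with $\partial_jv_i\ge0$ for every $j$.*

**Assumption 3 (uniform analyticity).** *For each compact $K\subset B$ there is a nonrandom $C_K<\infty$ such that, with probability one,*

$$|\partial^\alpha v_i(z)|\le C_K^{|\alpha|}\,\alpha!\,|\nabla v_i(z)|_1\qquad\text{for all }z\in K\text{ and multi-indices }|\alpha|\ge1 .$$

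Assumption 3 restricts the shape of each unit's indifference surface. It does not depend on the scale of $v_i$, and the researcher need not know $C_K$. It holds in each of the following cases, and in any mixture of them:

- **Linear indices.** Model (1) satisfies it with $C_K=1$.
- **CES and Box–Cox indices.** Let $B\subseteq(0,\infty)^J$ and $v_i(z)=\sum_j\beta_{ij}(z_j^{\rho_{ij}}-1)/\rho_{ij}-U_i$, with $\beta_{ij}\ge0$ and $|\rho_{ij}|\le R$ for some unknown $R$. Mixed partials vanish, and $|\partial_j^kv_i|\le(k-1)!\,((R+1)/z_j)^{k-1}\partial_jv_i$.
- **Quadratic indices** that are nondecreasing on $B$, with any interactions. Here $\partial_jv_i$ is affine and nonnegative on $B$, so $|\partial_k\partial_jv_i|\le\partial_jv_i(z)/\mathrm{dist}(z,\partial B)$.

Let $P(z)=E[D_i(z)]$ and $\mu(z)=E[Y_i(D_i(z))]$. Call a point $z\in B$ *identified* if the distribution of $(Y_i(D_i(z)),D_i(z))$ is the same in all populations that satisfy the maintained assumptions and generate the observed distribution of $(Y_i,D_i,Z_i)$. Always-takers and never-takers are the units treated everywhere and nowhere on $\mathcal Z$. Define the open and closed *order hulls* of the support:

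$$H=\{z:\ l<z<u\text{ for some }l,u\in\Omega\},\qquad \bar H=\{z:\ l\le z\le u\text{ for some }l,u\in\mathcal Z\}.$$

**Theorem 1 (extrapolation to the order hull).** *Under Assumptions 1–3:*

*(i) If $\Omega$ contains an increasing path from $l$ to $u$, then every $z$ with $l<z<u$ is identified.*

*(ii) If $\Omega$ is convex, or if $J=2$ and $\Omega$ is connected, then every point of $H$ is identified. If also $\mathcal Z$ is compact and is the closure of $\Omega$, then $\bar H$ is the closure of $H$.*

*(iii) If $\mathcal Z$ is compact and both always-takers and never-takers have positive probability, then no point of $B\setminus\bar H$ is identified. When $\mathcal Z$ is convex, this remains true if model (1) is imposed.*

*Proof.* See Section E.2. □

*Discussion:* For convex $\Omega$, the separating hyperplane theorem gives

$$H=\{z:\ \beta\cdot z\in\beta\cdot\Omega\ \text{ for every nonzero }\beta\ge0\}.$$

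So $H$ is the set of policies that index matching can evaluate whatever the common $\beta$ happens to be. None of these policies is lost when the coefficients, and even the functional form, vary across units and are correlated with treatment effects.

The hull can be much larger than the convex hull of the support, as in Section A. As a second example, suppose two instruments are varied one at a time around a baseline, with a little noise in the other, so that $\Omega$ is a thin cross. Within the ranges tried, policies that raise one instrument and lower the other are identified. Policies that raise both by more than the noise are not.

For supports not covered by (ii), parts (i) and (iii) still apply but may leave a gap, which we do not close.

**Corollary to Theorem 1.** *In either case of part (ii), the effect of any policy that assigns instrument values in $H$ independently of unit characteristics is identified. So is*

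$$E[Y_i(1)-Y_i(0)\mid D_i(z')>D_i(z)]=\frac{\mu(z')-\mu(z)}{P(z')-P(z)}$$

*for all $z\le z'$ in $H$ with $P(z')>P(z)$.*

*Proof.* The mean outcome under such a policy is an average of $\mu$ over $H$. By VM, $D_i(z')-D_i(z)$ is the indicator of the conditioning event. □

In particular, let $\mathcal Z$ be convex with nonempty interior, a least element and a greatest element. Then $H$ is the interior of the smallest box containing $\mathcal Z$. The effect of moving one instrument with the others held fixed is identified throughout that open box, just as it would be with rectangular support.

Neither VM nor the uniformity in Assumption 3 can be removed.

**Proposition 1.** *Let $B$ be bounded and $z^*\in B\setminus\mathcal Z$.*

*(i) If $\mathcal Z$ is convex and never-takers have positive probability, then $z^*$ is not identified in model (1) without the restriction $\beta_i\ge0$.*

*(ii) There are two populations satisfying Assumptions 1 and 2, with every $v_i$ a polynomial, that generate the same data but differ in $P(z^*)$.*

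*Proof.* See Section E.3. □

## C Compliance groups under a linear single index

A unit's compliance group $G_i$ is its pattern of treatment across the available instrument values. Write $D_g(z)$ for that pattern, $p_g$ for the share of group $g$, and $\Delta_g$ for its average treatment effect. Compliers are the units whose pattern is not constant.

Goff (2019, Section C.1) observes that VM does not identify the complier shares $p_g$, and asks whether a linear single index would. In this section we maintain Assumption 1 and model (1). With binary instruments the answer is no: the index does not identify the size of any additional set of compliers.

**Proposition 2 (binary instruments).** *Let $\mathcal Z=\{0,1\}^J$, and let $\mathcal C$ be a nonempty set of complier groups allowed by (1). Then $\Pr(G_i\in\mathcal C)$ is identified in every population if and only if there are distinct points $z^1\ge z^2\ge\dots\ge z^{2r}$ such that, for every $g$ allowed by (1),*

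$$\mathbb 1(g\in\mathcal C)=D_g(z^1)-D_g(z^2)+\dots-D_g(z^{2r}).$$

*For $J\ge2$, no single group has this form.*

*Proof.* See Section E.4. □

Sets of this form are already identified under VM alone (Goff 2024).

With continuous instruments, Theorem 1 changes the answer. We now define groups by behavior on $\Omega$. For a unit with $U_i>0$, let $b_i=\beta_i/U_i$, so that $D_i(z)=\mathbb 1(b_i\cdot z\ge1)$.

**Theorem 2 (continuous instruments).** *In (i) and (ii), let $\mathcal Z$ be convex with nonempty interior, least element $0$ and greatest element $\iota$. The compliers are then the units with $0<U_i<\beta_i\cdot\iota$, and $b_i$ labels their group.*

*(i) Suppose that*

$$P(t\iota)-P(0)=O(t^k)\ \text{ as }t\downarrow0,\ \text{ for every }k. \tag{2}$$

*Then the share of compliers is identified, and so is the distribution of $(b_i,Y_i(d))$ among them for each $d$. Hence the distribution of complier groups is identified, as is $\Delta_g$ for almost every such group.*

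*(ii) No finite order in (2) suffices. For $J\ge2$ and each integer $k\ge1$, there are two observationally equivalent populations with $P(t\iota)=t^k$ whose distributions of groups differ, and whose $\Delta_g$ have opposite signs for almost every $g$.*

*(iii) Suppose instead that $\Omega$ contains an increasing path from $0$ along which every instrument tends to infinity. Then, without (2), the share of units with $U_i>0$ and $\beta_i\ne0$ is identified, and so is the distribution of $(b_i,Y_i(d))$ among them.*

*Proof.* See Section E.5. □

*Discussion:* Condition (2) concerns only the identified propensity score. It holds if nobody is on the margin when all instruments are near their lowest values. It also holds if $b_i$ is lognormal, although a lognormal distribution is not determined by its moments. Part (iii) replaces the full support used by Ichimura and Thompson (1998) with an arbitrarily thin neighborhood of one curve.

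The proof of (i) adapts the moment argument behind support theorems for the Radon transform (Helgason 1965; Strichartz 1982; see also Boman and Lindskog 2009). VM supplies the compactness that the argument needs.

## D Estimation off the support

Let $B$ be bounded, and fix a distribution for $Z_i$ with a density bounded away from zero on $\Omega$. Let $\mathcal P$ be the set of populations that satisfy Assumptions 1–3 with given constants $C_K\ge1$, have $|Y_i(d)|\le1$, and have $|P(z)-P(z')|\le L|z-z'|_\infty$ on $B$ for a given $L>0$.

**Theorem 3 (minimax rate).** *Suppose $z^*\notin\mathcal Z$ and $l<z^*<u$, where $\Omega$ contains an increasing path from $l$ to $u$. With $n$ i.i.d. observations,*

$$\inf_{\hat\mu}\ \sup_{\mathcal P}\ E|\hat\mu-\mu(z^*)|\ \asymp\ \frac1{\log n}.$$

*The rate is the same if $\mathcal P$ is restricted to model (1).*

*Proof.* See Section E.6. □

*Discussion:* Uniformly consistent estimation is possible, but it is slow in the worst case, and knowing that the indices are linear does not improve the rate. Some averages are easier. The proof gives a polynomial rate for the mean of $\mu$ along any polynomial path from $l$ to $u$ whose components have strictly positive derivatives.

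## E Proofs

### E.1 A lemma on switching times

Assumption 3 makes each $v_i$ real analytic on $B$. If $\nabla v_i$ vanishes at one point, then all derivatives vanish there and $v_i$ is constant. So $|\nabla v_i|_1>0$ throughout $B$ for any unit whose treatment varies.

Fix $l<u$ in $B$. Call a path $\gamma:[0,1]\to B$ from $l$ to $u$ *regular* if its components are polynomials with strictly positive derivatives on $[0,1]$. Given regular paths $\gamma_0$ and $\gamma_1$, write $\gamma_s=(1-s)\gamma_0+s\gamma_1$.

**Lemma 1.** *There is a $\rho>0$, depending only on the two paths, $B$ and the constants in Assumption 3, with the following property. For each unit with $D_i(u)>D_i(l)$, there is a holomorphic function $T_i$ on $V=\{s\in\mathbb C:\mathrm{dist}(s,[0,1])<\rho\}$ such that $|T_i|\le2$ and, for $s,t\in[0,1]$,*

$$T_i(s)\in(0,1],\qquad D_i(\gamma_s(t))=\mathbb 1(t\ge T_i(s)).$$

*Proof.* Choose $r_0\in(0,1)$ and $c>0$ so that, for $s\in[0,1]$ and $t\in[-r_0,1+r_0]$, we have $\gamma_s(t)\in B$ and every component of $\gamma_s'(t)$ is at least $c$. On this range,

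$$\partial_t\,v_i(\gamma_s(t))\ge c\,|\nabla v_i(\gamma_s(t))|_1>0$$

by VM. Since $v_i(l)<0\le v_i(u)$, the function $v_i\circ\gamma_s$ has a unique zero $T_i(s)$ there, and it lies in $(0,1]$.

Fix $s_0\in[0,1]$, and put $t_0=T_i(s_0)$ and $x=\gamma_{s_0}(t_0)$. The point $x$ lies in the closed box $K=[l,u]$. Rescale $v_i$ so that $|\nabla v_i(x)|_1=1$. By Assumption 3, the Taylor series of $v_i$ at $x$ converges on the complex polydisc of radius $1/(2C_K)$, and is bounded there by $\sum_\alpha2^{-|\alpha|}=2^J$.

Because $\gamma_s(t)$ is a polynomial in $(t,s)$, there is an $r\in(0,r_0)$ such that $f(t,s)=v_i(\gamma_s(t))$ is holomorphic and bounded by $2^J$ when $|t-t_0|,|s-s_0|<2r$. Cauchy's estimates then give an $M$ such that, when $|t-t_0|,|s-s_0|\le r$,

$$|f(t,s)-a(t-t_0)|\le M\left(|t-t_0|^2+|s-s_0|\right),\qquad a:=\partial_tf(t_0,s_0)\ge c .$$

Neither $r$ nor $M$ depends on $i$ or $s_0$.

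Let $\tau=\min\{r,c/(4M)\}$ and $\rho=\min\{r,c\tau/(4M)\}$. For $|t-t_0|=\tau$ and $|s-s_0|<\rho$, the right side is at most $c\tau/2<a\tau$. By Rouché's theorem, $f(\cdot,s)$ has exactly one zero in $|t-t_0|<\tau$, counting multiplicity. This zero is simple, so it is holomorphic in $s$. Its modulus is at most $2$.

For $s\in[0,1]$, the zero equals its own conjugate by uniqueness. It therefore lies in $[-r_0,1+r_0]$ and equals $T_i(s)$. We have thus extended $T_i$ to a disc of radius $\rho$ about each $s_0\in[0,1]$. Two such discs that overlap do so in a convex set containing a subinterval of $[0,1]$, so the extensions agree. □

### E.2 Proof of Theorem 1

For a bounded measurable $\varphi$, let $W_i=\varphi(Y_i(1),1)-\varphi(Y_i(0),0)$ and

$$m(z)=E[\varphi(Y_i(D_i(z)),D_i(z))]=E[\varphi(Y_i(0),0)]+E[W_iD_i(z)].$$

If $z_n\to z$ with $z_n\ge z$, then $D_i(z_n)\to D_i(z)$. So $m$ is continuous from above.

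Take two observationally equivalent populations, and let $F$ be the difference of their functions $m$. We may use common constants $C_K$ for both. By Assumption 1, $F(Z_i)=0$ almost surely, so $F$ vanishes on a dense subset of $\Omega$. By continuity from above, it vanishes on $\Omega$. Let $O\supseteq\Omega$ be the interior of $\{F=0\}$.

**Part (i).** We prove the following:

$$\text{if $O$ contains an increasing path from $l$ to $u$, and } l<z^*<u,\text{ then }F(z^*)=0. \tag{3}$$

The Bernstein polynomials of the path converge to it uniformly, keep its endpoints and are nondecreasing. Take one of high degree and mix it with a small weight on the straight segment. This gives a regular path $\gamma_0$ inside $O$.

There is also a regular path $\gamma_1$ with $\gamma_1(1/2)=z^*$. Take its $j$th component to be $l_j+(u_j-l_j)q_j(t)$, where $q_j$ is a convex combination of $t$, $t^N$ and $1-(1-t)^N$ with positive weight on $t$. Then $q_j(1/2)$ can be any number in $(2^{-N},1-2^{-N})$, which suffices for large $N$. By compactness, $\gamma_s$ lies in $O$ for all $s$ in some interval $[0,\bar s]$ with $0<\bar s<1$.

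Only units with $D_i(u)>D_i(l)$ change treatment along $\gamma_s$. By Lemma 1, for each integer $k\ge0$ and $s\in[0,1]$,

$$\int_0^1\{m(\gamma_s(t))-m(l)\}\cos(\pi kt)\,dt=E\left[W_i\,\mathbb 1(D_i(u)>D_i(l))\int_{T_i(s)}^1\cos(\pi kt)\,dt\right]. \tag{4}$$

The quantity in brackets is holomorphic in $s\in V$ and bounded by $3e^{2\pi k}|W_i|$. It is measurable for complex $s$ because the Taylor coefficients of $T_i$ are limits of difference quotients at real points. By the theorems of Fubini and Morera, its expectation is holomorphic on $V$. Hence

$$a_k(s):=\int_0^1F(\gamma_s(t))\cos(\pi kt)\,dt$$

extends holomorphically to $V$.

Since $a_k=0$ on $[0,\bar s]$, we have $a_k(1)=0$ for all $k$. The cosines are complete in $L^2[0,1]$, so $F\circ\gamma_1=0$ almost everywhere. This function is right-continuous, so $F(z^*)=0$. This proves (3), and (i) follows because $\varphi$ was arbitrary.

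**Part (ii).** If $\Omega$ is convex, apply (i) to straight segments.

Now let $J=2$ and $\Omega$ be connected. Any increasing path in $O$ can be prolonged slightly along the diagonal direction at both ends. So by (3), the closed box spanned by its endpoints lies in $O$.

Given $l<u$ in $\Omega$, join them within $O$ by an axis-parallel polygonal path with as few segments as possible. Consecutive segments are then perpendicular. Suppose the first and third of three consecutive segments point in opposite directions. One of the two has the same sign as the middle segment. That pair, traversed in a suitable direction, is an increasing path, so the box it spans lies in $O$ and we can exchange the order of the two moves. The two opposite segments become adjacent and merge, contradicting minimality.

Thus all horizontal segments point the same way, as do all vertical ones. Since $l<u$, the path is increasing and (3) applies.

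For the last claim, $\bar H$ is compact and contains $H$. It remains to show that $[l,u]$ lies in the closure of $H$ whenever $l\le u$ are in $\mathcal Z$. In the convex case, $(1-\epsilon)[l,u]+\epsilon w\subset H$ for any $w\in\Omega$ and $\epsilon\in(0,1)$.

In the planar case the claim is clear if $l<u$ or $l=u$. Otherwise $l$ and $u$ lie on an axis-parallel line. If $\Omega$ meets this line at $w$, each point of $[l,u]$ is weakly below or above $w$. It then lies between the strictly ordered pair $l<w+\epsilon\iota$ or $w-\epsilon\iota<u$, a case already covered. If $\Omega$ misses the line, it lies on one side of it, and $(l,u)$ is a limit of strictly ordered pairs in $\Omega$.

**Part (iii).** Let $z^*\in B\setminus\bar H$. Suppose first that no $u\in\mathcal Z$ has $u\ge z^*$. By compactness, $\max_j(z_j^*-z_j)\ge\delta>0$ on $\mathcal Z$. Choose $\lambda$ with $e^{\lambda\delta}>J+1$, and let

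$$v(z)=J-\sum_je^{\lambda(z_j^*-z_j)}.$$

This index satisfies Assumptions 2 and 3, is negative on $\mathcal Z$, and is zero at $z^*$. Giving all never-takers the index $v$, or giving them all the constant index $-1$, leaves the data unchanged. The two choices give values of $P(z^*)$ that differ by the share of never-takers.

If instead no $l\in\mathcal Z$ has $l\le z^*$, argue in the same way with the always-takers, using the indices $\sum_je^{\lambda(z_j-z_j^*)}-J-1$ and $+1$.

When $\mathcal Z$ is convex, it can be strictly separated from the orthant $\{z\ge z^*\}$ in the first case, and from $\{z\le z^*\}$ in the second. The separating hyperplane has a nonnegative normal, so it supplies a linear index that plays the same role. □

### E.3 Proof of Proposition 1

For (i), strictly separate $z^*$ from $\mathcal Z$ by a hyperplane and reassign the never-takers as above.

For (ii), take a smooth function $h$ on $\mathbb R^J$ that vanishes on $\mathcal Z$ but not at $z^*$. Polynomials are dense in $C^1(\bar B)$, so on $B$ we can write $h=\sum_{k\ge1}h_k$ for polynomials $h_k$ with $\|h_k\|_{C^1}\le M2^{-k}$.

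Let $N_i=k$ with probability $2^{-k}$. Let $U_i$ be independent of $N_i$ and uniform on $[-R,R]$, with $R>1+\sup_B|\iota\cdot z|$. Set $Y_i(0)=Y_i(1)=0$ and

$$v_i(z)=\iota\cdot z+\epsilon\,2^{N_i}h_{N_i}(z)-U_i,\qquad0\le\epsilon\le1/(2M).$$

Then $\partial_jv_i\ge1/2$ and $P(z)=(R+\iota\cdot z+\epsilon h(z))/(2R)$. The data do not depend on $\epsilon$, but $P(z^*)$ does. □

### E.4 Proof of Proposition 2

Sufficiency follows by taking expectations.

For necessity, consider populations with constant outcomes, so that the data reveal only $P(z)=\sum_gp_gD_g(z)$. The function $g\mapsto\mathbb 1(g\in\mathcal C)$ must lie in the span of the constants and the functions $g\mapsto D_g(z)$. Otherwise we could perturb the uniform distribution on groups in a direction orthogonal to this span and change $\Pr(G_i\in\mathcal C)$. Evaluating at the never-takers shows that the constant term is zero, so

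$$\mathbb 1(g\in\mathcal C)=\sum_{z\in S}\alpha_zD_g(z),\qquad\alpha_z\ne0,$$

for some nonempty $S\subseteq\mathcal Z$.

Take any $\beta>0$ that gives distinct values to the points of $S$, and list them in decreasing order of $\beta\cdot z$. Varying the threshold shows that every partial sum of the $\alpha_z$ is $0$ or $1$. So the list reads $+1,-1,+1,\dots$, and the always-takers force its length to be even. In particular, the parity of each point's position does not depend on $\beta$.

Suppose two points of $S$ are not ordered componentwise. Then some $\beta>0$ ties them. Choose it generically among such vectors, so that any tied pair has a difference parallel to theirs. No three vertices of the cube are collinear, so no third point ties with these two. Small generic perturbations of $\beta$ now place them in the same two adjacent positions in either order, contradicting the parity property. Hence $S$ is a chain, and $\mathcal C$ has the stated form.

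Finally, $\mathcal C$ contains every group with $D_g(z^1)>D_g(z^2)$. One such group is treated when all instruments in $\{j:z^1_j=1\}$ are on. Another is treated when any instrument in $\{j:z^2_j=0\}$ is on. Both satisfy (1). They coincide only if the two sets are the same singleton, and since these sets cover $\{1,\dots,J\}$, that requires $J=1$. □

### E.5 Proof of Theorem 2

Fix $d$ and a measurable $\psi$ with $|\psi|\le1$. Given two observationally equivalent populations, let $\nu(A)$ be the difference between their values of $E[\psi(Y_i(d))\,\mathbb 1(U_i>0,\ b_i\in A)]$. This is a finite signed measure on $[0,\infty)^J$.

For a suitable $\varphi$ in Section E.2, we have $W_i=\psi(Y_i(d))$. Then $F(z)-F(0)=\nu(b\cdot z\ge1)$ for $z\ge0$.

**Part (i).** Here $H=(0,1)^J$. Theorem 1 and continuity from above give $F=0$ on $H\cup\{0\}$, so

$$\nu(b\cdot z\ge1)=0\qquad\text{for all }z\in(0,1)^J. \tag{5}$$

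The two populations also share $P$ on $H\cup\{0\}$. Thus $|\nu|(b\cdot\iota\ge1/t)\le2\{P(t\iota)-P(0)\}$, and by (2) all moments of $|\nu|$ are finite.

Applying (5) to $z/r$ for $r\ge1$ shows that the image of $\nu$ under $b\mapsto b\cdot z$ vanishes on $[1,\infty)$. Take a smooth $\chi$ with compact support in $(1,\infty)$, and a multi-index $\alpha$. Let $\Psi$ be the $|\alpha|$-fold antiderivative of $\chi$ that vanishes on $(-\infty,1]$. It has polynomial growth, so $\int\Psi(b\cdot z)\,d\nu(b)=0$ for all $z\in(0,1)^J$. The finite moments allow us to apply $\partial_z^\alpha$ under the integral:

$$\int b^\alpha\,\chi(b\cdot z)\,d\nu(b)=0 .$$

Because $b\ge0$ and $z>0$, the measure $\chi(b\cdot z)\,d\nu(b)$ has compact support. All its moments vanish, so it is zero. Varying $\chi$ and $z$ shows that $\nu$ vanishes on $\{b:b\cdot\iota>1\}$, which is the set of complier groups. Since $\psi$ was arbitrary, (i) follows.

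**Part (ii).** Let $\pi_0$ be the uniform distribution on the unit simplex. Choose a polynomial $a$ that is nonzero in $L^2(\pi_0)$, is orthogonal to all polynomials of degree at most $k$, and has $|a|\le1/2$ on the simplex.

For $\sigma=\pm1$, let $\beta_i$ have density $1+\sigma a$ relative to $\pi_0$. Let $U_i$ be independent of $\beta_i$, with distribution function $t^k$ on $[0,1]$. Set $Y_i(0)=0$, and let $Y_i(1)=\pm1$ have mean $\sigma a(\beta_i)/(1+\sigma a(\beta_i))$ given $(\beta_i,U_i)$. For $z\in[0,1]^J$,

$$P(z)=\int(\beta\cdot z)^k\,d\pi_0,\qquad E[Y_i(1)D_i(z)]=\sigma\int a(\beta)(\beta\cdot z)^k\,d\pi_0=0 .$$

These two functions determine the data, and neither depends on $\sigma$. Since $b_i$ determines $(\beta_i,U_i)$, the distribution of groups and the sign of $\Delta_g$ both change with $\sigma$.

**Part (iii).** Theorem 1(i) now gives (5) for all $z>0$, so the image of $\nu$ under $b\mapsto b\cdot z$ vanishes on $(0,\infty)$. Hence $\int_{b\ne0}e^{-b\cdot z}\,d\nu(b)=0$ for all $z>0$. By uniqueness of Laplace transforms, $\nu$ vanishes away from the origin. □

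### E.6 Proof of Theorem 3

Below, $M$ denotes a constant that does not depend on $n$ or the population, and may change from line to line.

**Upper bound.** By VM, $|D_i(z)-D_i(z')|\le D_i(z\vee z')-D_i(z\wedge z')$. So $\mu$ is $2L$-Lipschitz throughout $\mathcal P$.

Construct $\gamma_s$ as in Section E.2, with $\gamma_s$ inside $\Omega$ for $s\le\bar s$. Let $\mathcal N\subset\Omega$ be the compact set swept out by those paths. Let $F$ be the difference of the functions $\mu$ for any two populations in $\mathcal P$, and suppose $\sup_{\mathcal N}|F|\le\delta\le1/2$. Then $|a_k|\le\delta$ on $[0,\bar s]$, and by (4), $|a_k|\le Me^{2\pi k}$ on $V$.

The two-constants theorem (Ransford 1995, Section 4.3) gives a $\kappa\in(0,1)$, depending only on $V$ and $\bar s$, such that every bounded holomorphic $f$ on $V$ satisfies

$$|f(1)|\le\Big(\sup_{[0,\bar s]}|f|\Big)^\kappa\Big(\sup_V|f|\Big)^{1-\kappa}.$$

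Therefore

$$|a_k(1)|\le Me^{2\pi k}\delta^\kappa. \tag{6}$$

The even 2-periodic extension of $F\circ\gamma_1$ is Lipschitz. Convolve it with the Jackson kernel of degree at most $q$, a nonnegative trigonometric polynomial with integral one and first absolute moment $O(1/q)$. This gives

$$|F(z^*)|\le\frac Mq+2\sum_{k=0}^q|a_k(1)|\le\frac Mq+Me^{2\pi q}\delta^\kappa .$$

Taking $q=\lceil\kappa\log(1/\delta)/(4\pi)\rceil$, we obtain

$$|F(z^*)|\le M/\log(1/\delta). \tag{7}$$

Let $\tilde\mu$ be the average of $Y_i$ within the cells of a cubic grid of side $h=n^{-1/(2J+2)}$. For large $n$, every cell meeting $\mathcal N$ lies in $\Omega$ and has probability at least $h^J/M$. Chernoff's bound for the cell counts, Hoeffding's inequality and a union bound give $\sup_{\mathcal N}|\tilde\mu-\mu|\le M_0h$ with probability $1-O(1/n)$, uniformly over $\mathcal P$, for some constant $M_0$.

Fix a sequence that is uniformly dense among the functions $\mu$ arising in $\mathcal P$. Select its first member within $2M_0h$ of $\tilde\mu$ on $\mathcal N$, and report that member's value at $z^*$, or zero if there is none. By (7) with $\delta=3M_0h$, the risk is $O(1/\log n)$.

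By (6) with $k=0$, the same fit estimates $\int_0^1\mu(\gamma_1(t))\,dt$ with risk $O(h^\kappa)$. This is the polynomial rate mentioned in Section D.

**Lower bound.** Write $x=z-z^*$, and choose $R\ge\max\{\sup_B|x|_\infty,\ 1/(2L)\}$. For an integer $q\ge1$, let $S_1,\dots,S_J$ be independent sums of $q$ fair random signs. Set $\xi_j=(2q+S_j)/R>0$ and $\lambda=\iota\cdot\xi\le3Jq/R$. With $\theta$ independent and uniform on $[-R,R]$, let

$$D_i(z)=\mathbb 1(\xi\cdot x/\lambda\ge\theta).$$

For $\sigma=\pm1$, set $Y_i(0)=0$ and let $Y_i(1)=\pm1$ have conditional mean $-\sigma\frac{\lambda R}{3Jq}\sin(\lambda\theta)$. Both populations satisfy (1), belong to $\mathcal P$, and have the same propensity score. Integrating over $\theta$,

$$\mu_\sigma(z)=\frac{\sigma}{6Jq}\{\omega(x)-\omega(R\iota)\},\qquad\omega(x):=E\cos(\xi\cdot x)=\cos\!\Big(\frac{2q\,\iota\cdot x}R\Big)\prod_j\cos^q\!\Big(\frac{x_j}R\Big).$$

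Since $z^*\notin\mathcal Z$, there is an $\eta\in(0,1]$ with $\eta\le|x|_\infty/R\le1$ on $\mathcal Z$. Thus $|\omega(x)|\le\cos^q\eta$ on $\mathcal Z$, and the same bound holds at $x=R\iota$. By contrast, $\omega(0)=1$.

Given $Z_i=z$, the values $(0,0)$ and $(\pm1,1)$ of $(Y_i,D_i)$ have probabilities $1-P(z)$ and $\{P(z)\pm\mu_\sigma(z)\}/2$. So the total variation distance between the two sample distributions is at most $n\sup_{\mathcal Z}|\mu_1|\le n\cos^q\eta$. This is at most $1/2$ for

$$q=\lceil\log(2n)/\log(1/\cos\eta)\rceil .$$

For this $q$, we have $\mu_1(z^*)-\mu_{-1}(z^*)\ge1/(6Jq)$. Le Cam's two-point inequality bounds the minimax risk below by a constant multiple of $1/q$, and hence of $1/\log n$. □
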